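\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\lo}{\underline{k}}
\newcommand{\hi}{\overline{k}}

\title{Weighted Envy-Freeable House Allocation with Quotas:\\ For Additive Utilities, Identical Houses Are the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents have different weights and each must receive exactly one house, no subsidies may suffice to remove weighted envy. If bundle sizes are unrestricted, subsidies always suffice. We determine how far the one-house rule has to be relaxed. For any weights, any number of houses, and any lower and upper quotas on bundle sizes, we prove that a weighted envy-freeable allocation within the quotas exists for all additive utilities if and only if one exists whenever the houses are identical. This holds whether or not houses may stay vacant, and it gives an exact arithmetic criterion. In particular, it determines the least number of houses that guarantees a weighted envy-freeable allocation in which every agent is housed. This number is NP-hard to compute for weights written in binary. For two weight classes, and for distinct but nearly equal weights, we give it in closed form and find the allocation in polynomial time.
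\end{abstract}

\section{Introduction}

In the house allocation problem, indivisible resources such as flats or offices are distributed so that every agent obtains one of them~\cite{HZ79}. A basic fairness requirement is envy-freeness. It cannot always be met, and Gan et al.~\cite{GSV19} showed how to decide efficiently whether it can. Money removes the difficulty when all agents have the same entitlement: by a theorem of Halpern and Shah~\cite{HS19}, any bundles can be matched to the agents so that suitable subsidies eliminate all envy.

Entitlements often differ, for example with family size. Dai et al.~\cite{DCWXZ24} introduced weights into house allocation and discovered that money can then fail. Take two identical houses and two agents, and let the agent with the larger weight value a house more. Then neither way of giving one house to each agent is weighted envy-freeable (WEFable), that is, weighted envy remains under all subsidies. They observed that existence returns when the one-house rule is dropped, because all houses can go to the agent who values the whole stock most.

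A housing authority has little use for an allocation that houses one agent. It could, however, let the number of units per agent vary between a lower and an upper quota. This leads to a question that, as far as we know, has not been asked.
\begin{quote}
\emph{Which quotas guarantee a WEFable allocation, whatever the additive utilities are? In particular, how many houses are needed if nobody may be left without one?}
\end{quote}
For equal weights the answer is immediate, since one can form balanced bundles first and match them afterwards. The example above shows that this method fails for unequal weights. We prove that examples with identical houses are the only obstruction.

\subsection{Our Results}

All results concern additive utilities, whose values may have either sign. We study existence and do not restrict the amount of subsidy.

\smallskip
\noindent\textbf{Result 1} (Theorem~\ref{thm:main} and Corollary~\ref{cor:vacant}).
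Fix the weights, the number of houses, and individual lower and upper quotas. Every instance has a WEFable allocation within the quotas if and only if every instance with identical houses has one. This holds both when all houses must be allocated and when some may stay vacant.
\smallskip

The resulting criterion consists of two rounding recursions for each order of the agents. With identical houses, the order is that of the agents' values. In general it has to be found together with the allocation, by a fixed-point argument. The main step is a continuous interpolation between the bundle sizes of different orders that survives arbitrary rounding.

\smallskip
\noindent\textbf{Result 2} (Corollary~\ref{cor:mu} and Theorem~\ref{thm:hard}).
For every weight vector $W$ we determine the exact number $\mu(W)$ of houses from which on there is always a WEFable allocation that houses every agent. It is at most $\sum_{i,j}w_i/w_j$. Deciding whether $m\ge\mu(W)$ is coNP-complete when $m$ and the weights are written in binary.

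\smallskip
\noindent\textbf{Result 3} (Section~\ref{sec:alg}).
For rational input, a WEFable allocation that houses every agent can be found in polynomial time when there are at least $\sum_{i,j}w_i/w_j$ houses. In two cases we give $\mu(W)$ in closed form, and the algorithm needs only $\mu(W)$ houses. The first is that of two weight classes. The second is that of $n$ distinct weights within a factor $n/(n-1)$ of each other, where $\mu(W)=n(n+1)/2$.
\smallskip

Thus an arbitrarily small perturbation of equal weights raises the requirement from $n$ houses to exactly $n(n+1)/2$. For general weights and an unbounded number of agents, we do not have a polynomial-time algorithm at the exact threshold.

\subsection{Other Related Works}

Besides~\cite{DCWXZ24}, the closest work is that of Klein Elmalem et al.~\cite{KE25}, who bound the subsidy needed for weighted envy-freeness without quotas. For integer weights, their algorithm gives agent $i$ a batch of $w_i/\gcd(W)$ goods in each round, extending the iterated matching of Brustle et al.~\cite{BDNSV20}. It therefore houses everyone when there are $\sum_i w_i/\gcd(W)$ goods, which is the best earlier bound we know of. For the weights $M+1,\dots,M+n$ with $M\ge n^2$, that bound exceeds $nM$, while $\mu(W)=n(n+1)/2$. They also treat identical items as a special case~\cite[Section~8]{KE25}. The monotonicity condition for that case (Lemma~\ref{lem:identical}) is standard, and our contribution is that it governs all additive instances.

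Subsidies in unweighted house allocation are studied in~\cite{Choo24,DLWZ26}, and weighted envy without money in~\cite{CISZ21,LX25}. Cardinality constraints have been combined with approximate envy-freeness~\cite{BB18}, also through fixed-point methods~\cite{IM25}. Two of our tools are classical. The offsets in Section~\ref{sec:main} are dual variables of the assignment problem~\cite{SS71}, and they are adjusted by a price player in the manner of Arrow and Debreu~\cite{AD54}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} characterizes the quotas that guarantee existence. Section~\ref{sec:mu} studies the number of houses needed to house everyone, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

There is a set $N$ of $n\ge2$ agents and a set $H$ of $m\ge1$ houses. Agent $i$ has a weight $w_i>0$ and a value $v_i(h)\in\mathbb{R}$ for each house $h$, and $v_i(S)=\sum_{h\in S}v_i(h)$. We write
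\[
W=(w_1,\dots,w_n),\qquad w(N)=\sum_{i\in N} w_i,\qquad \kappa=\sum_{i\in N} \frac1{w_i}.
\]
The houses are \emph{identical} if each agent gives all houses the same value, which may depend on the agent. In statements about computation, all numbers are rational and written in binary.

An \emph{allocation} $\A=(A_1,\dots,A_n)$ consists of disjoint subsets of $H$. It is \emph{complete} if they cover $H$. A \emph{size vector} is a vector $k\in\mathbb{Z}_{\ge0}^n$, and that of $\A$ is $(|A_1|,\dots,|A_n|)$. We put $|k|=\sum_i k_i$ and call $k_i/w_i$ the \emph{level} of agent $i$. Vectors are compared coordinatewise.

\begin{definition}[WEFable]
An allocation $\A$ is weighted envy-freeable if there are subsidies $p_1,\dots,p_n\ge0$ such that
\[
\frac{v_i(A_i)+p_i}{w_i}\ge\frac{v_i(A_j)+p_j}{w_j}\qquad\text{for all } i,j\in N.
\]
\end{definition}

\begin{definition}[Safe Quotas]
Quotas are size vectors $a\le b$. An allocation is within the quotas if $a_i\le|A_i|\le b_i$ for all $i$. The quotas are safe for $(W,m)$ if, for all additive utilities on $m$ houses, some complete allocation within them is WEFable.
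\end{definition}

We use the following characterization~\cite[Theorem~4.5]{DCWXZ24}, \cite[Theorem~3.3]{KE25}. It holds for arbitrary bundles and for values of either sign; see also~\cite[Theorem~4.2]{PV26}.

\begin{theorem}[Permutation Resistance]\label{thm:perm}
An allocation $\A$ is WEFable if and only if every permutation $\sigma$ of $N$ satisfies
\begin{equation}\label{eq:perm}
\sum_{i\in N}\frac{v_i(A_{\sigma(i)})}{w_{\sigma(i)}}\le\sum_{i\in N}\frac{v_i(A_i)}{w_i}.
\end{equation}
\end{theorem}

A \emph{fractional allocation} is a non-negative matrix $x$ with $\sum_j x_{jh}=1$ for every house $h$. Let $x_j(H)=\sum_h x_{jh}$. By the integrality of network flows, $x$ has a \emph{rounding}: a complete allocation $\A$ such that $h\in A_j$ only if $x_{jh}>0$, and $\lfloor x_j(H)\rfloor\le|A_j|\le\lceil x_j(H)\rceil$ for all $j$. A rounding can be found in polynomial time.

\section{Characterizing Safe Quotas}\label{sec:main}

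In this section, we show that safety can be tested on identical houses alone.

\paragraph{General Idea.}
With identical houses, agents with higher values must have weakly higher levels. For general utilities we give each agent $i$ an \emph{offset} $u_i$, and send each house to an agent who maximizes $v_i(h)-u_i$. The offsets then play the role of the values: the allocation is WEFable if the levels are ordered like the offsets. So the offsets determine an order, the order prescribes bundle sizes, and the sizes must be produced by the offsets. A fixed point of this loop is fractional, and we have to control its rounding.

\subsection{Identical Houses}

An \emph{order} is a list $\pi=(\pi_1,\dots,\pi_n)$ of all agents. A size vector is \emph{$\pi$-sorted} if the levels are non-decreasing along $\pi$.

\begin{lemma}\label{lem:identical}
Suppose that agent $\pi_t$ values every house at $t$, for $t=1,\dots,n$. Then every WEFable allocation has a $\pi$-sorted size vector.
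\end{lemma}
\begin{proof}
For $s<t$, apply~\eqref{eq:perm} to the transposition of $\pi_s$ and $\pi_t$. This gives
$(t-s)\big(|A_{\pi_t}|/w_{\pi_t}-|A_{\pi_s}|/w_{\pi_s}\big)\ge0$.
\end{proof}

Given quotas and an order $\pi$, define two $\pi$-sorted vectors by
\begin{align*}
\lo^\pi_{\pi_1}&=a_{\pi_1}, &
\lo^\pi_{\pi_t}&=\max\Big\{a_{\pi_t},\ \Big\lceil \frac{w_{\pi_t}}{w_{\pi_{t-1}}}\,\lo^\pi_{\pi_{t-1}}\Big\rceil\Big\} && (t>1),\\
\hi^\pi_{\pi_n}&=b_{\pi_n}, &
\hi^\pi_{\pi_t}&=\min\Big\{b_{\pi_t},\ \Big\lfloor \frac{w_{\pi_t}}{w_{\pi_{t+1}}}\,\hi^\pi_{\pi_{t+1}}\Big\rfloor\Big\} && (t<n).
\end{align*}

\begin{lemma}\label{lem:range}
If $k$ is $\pi$-sorted, then $k\ge a$ implies $k\ge\lo^\pi$, and $k\le b$ implies $k\le\hi^\pi$. A $\pi$-sorted vector with $a\le k\le b$ and $|k|=m$ exists if and only if $\lo^\pi\le\hi^\pi$ and $|\lo^\pi|\le m\le|\hi^\pi|$.
\end{lemma}
\begin{proof}
The two implications follow by induction along $\pi$, forwards and backwards respectively. They give the ``only if'' direction. For the converse, start from $\lo^\pi$ and raise the coordinates to $\hi^\pi$ in unit steps, first that of $\pi_n$, then that of $\pi_{n-1}$, and so on. While an agent is being raised, her predecessor is at $\lo^\pi$ and her successor is at $\hi^\pi$. Hence the vector stays sorted and within the quotas, and at some point its sum is $m$.
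\end{proof}

\subsection{Certifying Allocations by Offsets}

A vector $u\in\mathbb{R}^n$ \emph{supports} an allocation if $h\in A_j$ implies $v_j(h)-u_j=\max_i(v_i(h)-u_i)$. It supports a fractional allocation if the same holds whenever $x_{jh}>0$.

\begin{definition}[Certified]
An allocation $\A$ is certified by $u$ if $u$ supports $\A$, and $u_i<u_j$ implies $|A_i|/w_i\le|A_j|/w_j$.
\end{definition}

\begin{lemma}\label{lem:cert}
Every certified allocation is WEFable.
\end{lemma}
\begin{proof}
Let $\rho_j=|A_j|/w_j$. Since $u$ supports $\A$, we have $v_i(A_j)/w_j\le v_j(A_j)/w_j+\rho_j(u_i-u_j)$ for all $i,j$. Taking $j=\sigma(i)$ and summing over $i$ gives
\[
\sum_i\frac{v_i(A_{\sigma(i)})}{w_{\sigma(i)}}-\sum_i\frac{v_i(A_i)}{w_i}\le\sum_i u_i\rho_{\sigma(i)}-\sum_i u_i\rho_i .
\]
The vectors $u$ and $\rho$ are similarly ordered, so the right side is non-positive by the rearrangement inequality. Now apply Theorem~\ref{thm:perm}.
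\end{proof}

\subsection{Interpolating Between Orders}

When offsets tie, several orders are possible, and we need to interpolate between their size vectors. Averaging is not enough. Two agents of equal weight may have sizes $(1,1)$ in one vector and $(2,2)$ in another, and the average can be rounded to $(2,1)$ as well as to $(1,2)$. The next lemma gives an interpolation for which every rounding is acceptable.

Let $\Lambda$ be the simplex of probability distributions on orders.

\begin{lemma}\label{lem:mix}
Suppose that for each order $\pi$ we are given a $\pi$-sorted vector $k^\pi$ with $a\le k^\pi\le b$ and $|k^\pi|=m$. Then there is a continuous map $y:\Lambda\to\mathbb{R}^n$ such that, for every $\lambda\in\Lambda$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_j y_j(\lambda)=m$ and $a\le y(\lambda)\le b$;
\item if $i$ precedes $j$ in every order in the support of $\lambda$, then $\lceil y_i(\lambda)\rceil/w_i\le\lfloor y_j(\lambda)\rfloor/w_j$.
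\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{slot} is a pair $(j,s)$ with $j\in N$ and $s\in\{1,\dots,m\}$. It stands for the $s$-th house of agent $j$. Draw $\pi$ from $\lambda$, let $\theta_j\in[1,n]$ be the expected position of $j$ in $\pi$, and put
\[
g_{j,s}=\Pr[k^\pi_j\ge s],\qquad z_{j,s}=n^2m\cdot g_{j,s}+\theta_j .
\]
The entries of $g$ sum to $m$. Let $f$ be the Euclidean projection of $z$ onto the polytope $\{f\in[0,1]^{nm}:\sum_e f_e=m\}$, and define $y_j=\sum_s f_{j,s}$. Projection onto a closed convex set is continuous, so $y$ is continuous in $\lambda$. Clearly $\sum_j y_j=m$.

Let $e\ne e'$ be slots with $f_e>0$ and $f_{e'}<1$. Moving a small amount from $e$ to $e'$ cannot bring $f$ closer to $z$. Therefore
\begin{equation}\label{eq:exchange}
z_{e'}-z_e\le f_{e'}-f_e<1 .
\end{equation}
Expected positions differ by at most $n-1$, so such slots also satisfy
\begin{equation}\label{eq:close}
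g_{e'}-g_e<\frac1{nm}.
\end{equation}

We claim that $f$ agrees with $g$ wherever $g$ is $0$ or $1$. Suppose that $g_{e'}=1$ and $f_{e'}<1$. Then at least $m$ other slots $e$ have $f_e>0$, and by~\eqref{eq:close} each has $g_e>1-1/(nm)$. The entries of $g$ then sum to more than $1+m-1/n$, a contradiction. Suppose next that $g_e=0$ and $f_e>0$. Then at most $m-1$ other slots $e'$ have $f_{e'}=1$, and by~\eqref{eq:close} all remaining slots have $g_{e'}<1/(nm)$. The entries of $g$ then sum to less than $m$, again a contradiction. This proves the claim. Since $g_{j,s}=1$ for $s\le a_j$ and $g_{j,s}=0$ for $s>b_j$, we obtain~(i).

For~(ii), note that $\theta_j\ge\theta_i+1$. We may assume $y_i>0$. Then $f_{i,s}>0$ for some $s\ge\lceil y_i\rceil$. Put $r=\lceil sw_j/w_i\rceil$. For each $\pi$ in the support of $\lambda$, sortedness shows that $k^\pi_i\ge s$ implies $k^\pi_j\ge r$. By the claim $g_{i,s}>0$, so this event occurs and $r\le m$. For every $r'\le r$ we now have $g_{j,r'}\ge g_{i,s}$, and hence $z_{j,r'}\ge z_{i,s}+1$. By~\eqref{eq:exchange}, this forces $f_{j,r'}=1$. Thus
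\[
\frac{\lfloor y_j\rfloor}{w_j}\ge\frac r{w_j}\ge\frac s{w_i}\ge\frac{\lceil y_i\rceil}{w_i}.\qedhere
\]
\end{proof}

We can now find the offsets. We use Kakutani's theorem~\cite{Kak41}: a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

\begin{lemma}\label{lem:fixed}
Under the hypothesis of Lemma~\ref{lem:mix}, for all additive utilities there is a complete certified allocation within the quotas.
\end{lemma}
\begin{proof}
Choose $B>\max_{i,j,h}|v_i(h)-v_j(h)|$, and let $X$ be the polytope of fractional allocations. Map each $(u,\lambda,x)\in[0,B]^n\times\Lambda\times X$ to the set of all $(u',\lambda',x')$ in the same space such that
\begin{itemize}
\item $u'$ maximizes $\sum_j u'_j\,\big(x_j(H)-y_j(\lambda)\big)$ over $[0,B]^n$;
\item $u$ is non-decreasing along every order in the support of $\lambda'$;
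\item $u$ supports $x'$.
\end{itemize}
Each condition defines a non-empty convex set. The graph is closed, because $y$ is continuous, the conditions are weak inequalities, and a coordinate of $\lambda'$ or $x'$ that is positive in the limit is eventually positive. Let $(u,\lambda,x)$ be a fixed point, and write $y=y(\lambda)$.

We claim that $x_j(H)=y_j$ for all $j$. Both vectors sum to $m$. If they differ, there are agents $i,j$ with $x_i(H)>y_i\ge0$ and $x_j(H)<y_j$. Then $u_i=B$ and $u_j=0$, so $v_i(h)-u_i<v_j(h)-u_j$ for every house $h$. This gives $x_i(H)=0$, a contradiction.

Let $\A$ be a rounding of $x$. It is supported by $u$. It is within the quotas by Lemma~\ref{lem:mix}(i), since the quotas are integers. If $u_i<u_j$, then $i$ precedes $j$ throughout the support of $\lambda$, and Lemma~\ref{lem:mix}(ii) gives $|A_i|/w_i\le|A_j|/w_j$.
\end{proof}

\subsection{The Characterization}

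Combining the lemmas yields our main theorem.

\begin{theorem}\label{thm:main}
For any weights $W$, number of houses $m$, and quotas $a\le b$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The quotas are safe for $(W,m)$.
\item Every instance with $m$ identical houses and positive values has a complete WEFable allocation within the quotas.
\item Every order $\pi$ satisfies $\lo^\pi\le\hi^\pi$ and $|\lo^\pi|\le m\le|\hi^\pi|$.
\end{enumerate}
If they hold, then for all additive utilities there is a size vector $k$ with $a\le k\le b$ and $|k|=m$ such that every allocation maximizing $\sum_i v_i(A_i)$ among those with size vector $k$ is WEFable.
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemmas~\ref{lem:identical} and~\ref{lem:range}. Assume (c). By Lemmas~\ref{lem:range} and~\ref{lem:fixed}, some complete allocation $\A$ within the quotas is certified by a vector $u$. Lemma~\ref{lem:cert} gives (a).

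Let $k$ be the size vector of $\A$. Any allocation $\A'$ with size vector $k$ satisfies
\[
\sum_j v_j(A'_j)\le\sum_j u_jk_j+\sum_{h\in H}\max_i\big(v_i(h)-u_i\big),
\]
with equality exactly when $u$ supports $\A'$. Since $\A$ attains equality, every maximizer is supported by $u$, and is therefore certified.
\end{proof}

For a fixed number of agents and safe quotas, the last statement gives a polynomial-time algorithm. For each size vector $k$ within the quotas with $|k|=m$, solve a transportation problem and test~\eqref{eq:perm}.

The model of~\cite{DCWXZ24} allows vacant houses. Identical houses are the worst case there as well.

\begin{corollary}\label{cor:vacant}
Fix $W$, $m$ and quotas $a\le b$, and allow incomplete allocations. A WEFable allocation within the quotas exists for all additive utilities if and only if one exists whenever the houses are identical. Both hold if and only if $\lo^\pi\le b$ and $|\lo^\pi|\le m$ for every order $\pi$.
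\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:identical} and~\ref{lem:range}, the inequalities are necessary already for identical houses. Suppose that they hold. Adding $m-|\lo^\pi|$ to the coordinate $\pi_n$ of $\lo^\pi$ gives a $\pi$-sorted vector with sum $m$. So Lemma~\ref{lem:fixed} applies with lower quotas $a$ and all upper quotas equal to $m$, and gives an allocation $\A$ certified by some $u$. Let $\pi$ list the agents by increasing offset, with ties broken by increasing level. The size vector of $\A$ is $\pi$-sorted, hence at least $\lo^\pi$. Remove houses until it equals $\lo^\pi$. The result is within the quotas and is still certified by $u$.
\end{proof}

The theorem also shows that the width of the quotas need not grow with $m$.

\begin{corollary}
For all weights and additive utilities, some complete WEFable allocation satisfies $\big||A_j|-mw_j/w(N)\big|\le\kappa w_j$ for every agent $j$.
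\end{corollary}
\begin{proof}
Fix $\pi$ and put $\kappa_t=\sum_{s\le t}1/w_{\pi_s}$. For real $c$, let $k_{\pi_t}(c)=\max\{0,\lfloor w_{\pi_t}(c+\kappa_t)\rfloor\}$. Take the least $c$ with $|k(c)|\ge m$. Each coordinate jumps by at most one at $c$, so undoing some of these jumps gives a vector with sum $m$. The level of $\pi_t$ in this vector is the positive part of a number in $[c+\kappa_{t-1},c+\kappa_t]$. Hence the vector is $\pi$-sorted, and all levels are within $\kappa$ of their weighted average $m/w(N)$. Now apply Lemma~\ref{lem:range} and Theorem~\ref{thm:main}.
\end{proof}

\section{The Number of Houses Needed to House Every Agent}\label{sec:mu}

From now on, $\lo^\pi$ refers to the lower quotas $a=(1,\dots,1)$. We define
\[
\mu(W)=\max_\pi|\lo^\pi| .
\]
Call $1/w_j$ the \emph{period} of agent $j$. The levels in $\lo^\pi$ have a simple description. Start at level $0$, and let each agent in turn move to the least positive multiple of her period that is not below the current level. An agent raises the level by at most her period, so
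\begin{equation}\label{eq:kappa}
\lo^\pi_j\le\lfloor\kappa w_j\rfloor\qquad\text{for all } \pi \text{ and } j.
\end{equation}

\begin{corollary}\label{cor:mu}
If $m\ge\mu(W)$, then for all additive utilities there is a complete WEFable allocation with no empty bundle. If $m<\mu(W)$, then in some instance with identical houses every WEFable allocation, complete or not, has an empty bundle. Moreover, $\mu(W)\le\kappa\,w(N)=\sum_{i,j}w_i/w_j$.
\end{corollary}
\begin{proof}
If $m\ge\mu(W)$, add $m-|\lo^\pi|$ to the coordinate $\pi_n$ of each $\lo^\pi$, and apply Lemmas~\ref{lem:fixed} and~\ref{lem:cert} with upper quotas $m$. The second claim follows from Corollary~\ref{cor:vacant}, and the third from~\eqref{eq:kappa}.
\end{proof}

\paragraph{Remark.}
Additivity cannot simply be dropped. Let $w_1<w_2$, and let agent $i\in\{1,2\}$ value every non-empty bundle at $i$. Then~\eqref{eq:perm} fails whenever both agents are housed, however large $m$ is (compare~\cite[Example~1.2]{KE25}).

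\medskip
Our criteria range over all $n!$ orders. We next show that they cannot be evaluated in polynomial time unless P${}={}$NP.

\begin{theorem}\label{thm:hard}
Given $W$, $m$ and quotas in binary, deciding whether the quotas are safe is coNP-complete. This holds even for the special case of deciding whether $m\ge\mu(W)$.
\end{theorem}
\begin{proof}
An order violating Theorem~\ref{thm:main}(c) can be checked in polynomial time, so the problem is in coNP. For hardness we use \textsc{Numerical Matching with Target Sums}, which is NP-complete~\cite[SP17]{GJ79}. The input consists of positive integers $x_i,y_i,z_i$ for $i=1,\dots,q$, with $\sum x_i+\sum y_i=\sum z_i$. The question is whether the $x_i$ can be paired with the $y_j$ so that the $g$-th pair sums to $z_g$ for every $g$.

We construct $q$ windows on the line of levels, each followed by a long gap that only one agent can cross. The remaining agents will suffice to cross all windows exactly when the pairing exists.

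\smallskip\noindent\emph{Windows.}
Let $K=\prod_{i,j}(x_i+y_j)$, so that $K>q$. A common divisor of $Kx_i+1$ and $Ky_j-1$ is coprime to $K$ and divides $K(x_i+y_j)$, which divides $K^2$. Hence $P_X=\prod_i(Kx_i+1)$ and $P_Y=\prod_j(Ky_j-1)$ are coprime. Put $P=P_XP_Y$, $Z=K\sum_g z_g$ and $E=Z+qP+1$. By the Chinese remainder theorem, we can successively choose integers $s_1,\dots,s_{q+1}$ with $0\le s_1<P$ such that, for $g=1,\dots,q$, the numbers $e_g=s_g+Kz_g$ and $D_g=s_{g+1}-e_g$ satisfy
\[
P_X\mid s_g,\qquad P_Y\mid e_g,\qquad 2^{q-g}E\le D_g<2^{q-g}E+P .
\]
It follows that
\begin{equation}\label{eq:gaps}
D_g\ge Z+1+\sum_{g'>g}D_{g'} .
\end{equation}

\smallskip\noindent\emph{Agents.}
Let $\epsilon=1/(5q)$. We create the following agents, each with a length $\ell$ and a phase $\phi$.
\begin{center}
\begin{tabular}{l|c|c}
agent & length $\ell$ & phase $\phi$\\ \hline
$X_i$ \ ($1\le i\le q$) & $Kx_i+1$ & $-\epsilon$\\
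$Y_j$ \ ($1\le j\le q$) & $Ky_j-1$ & $-2\epsilon$\\
$T_g$ \ ($1\le g\le q$) & $D_g+3\epsilon$ & $s_{g+1}$
\end{tabular}
\end{center}
Choose an integer $R>2s_{q+1}^2/\epsilon$ of polynomial bit length such that $R/\ell$ is an integer for each of these lengths. Give each agent the period $d=\ell(1+\phi/R)$, that is, the weight $1/d$. The multiples of her period are
\begin{equation}\label{eq:grid}
(R/\ell+t)\,d=R+\phi+t\ell+\frac{t\ell\phi}{R}\qquad(t\in\mathbb{Z}).
\end{equation}
The last term has absolute value less than $\epsilon/2$ when $|t\ell|\le s_{q+1}$. In particular, $|d-\ell|<\epsilon/2$. Below, ``near'' means at distance less than $\epsilon/2$.

The period of $T_g$ has consecutive multiples $\alpha_g<\beta_g$, where $\alpha_g$ is near $R+e_g-3\epsilon$ and $\beta_g=R+s_{g+1}$. We add an agent $T_0$ with period $\beta_0=R+s_1$, and put $\alpha_0=0$. We claim that some order reaches a level of at least $\beta_q$ if and only if the pairing exists.

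\smallskip\noindent\emph{From a pairing to an order.}
Start with $T_0$. Then, for $g=1,\dots,q$, list the agents $X_i$ and $Y_j$ of the $g$-th pair, followed by $T_g$. Suppose that the level after $T_{g-1}$ is $\beta_{g-1}=R+s_g$, and put
\[
c=s_g+(Kx_i+1)=e_g-(Ky_j-1).
\]
By~\eqref{eq:grid}, the period of $X_i$ has consecutive multiples near $R+s_g-\epsilon$ and $R+c-\epsilon$. The current level lies strictly between them, so $X_i$ moves to the second. The period of $Y_j$ has consecutive multiples near $R+c-2\epsilon$ and $R+e_g-2\epsilon$, so she too moves to the second. The level now lies in $(\alpha_g,\beta_g)$, and $T_g$ moves to $\beta_g$.

\smallskip\noindent\emph{From an order to a pairing.}
Suppose that an order reaches at least $\beta_q$. We show by induction on $g$ that $T_g$ comes after $T_0,\dots,T_{g-1}$ and moves to $\beta_g$. After $T_{g-1}$ (or at the start, if $g=0$), the level is at most $\alpha_g$. The periods of all $X_i$, all $Y_j$, and all $T_{g'}$ with $g'>g$ sum to less than $Z+1+\sum_{g'>g}D_{g'}$. This is less than $\beta_g-\alpha_g$, by~\eqref{eq:gaps} if $g\ge1$ and by the choice of $R$ if $g=0$. So $T_g$ is still to come, and her move covers part of $(\alpha_g,\beta_g)$. It therefore ends at $\beta_g$ and starts at or above $\alpha_g$.

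Let $S_g$ be the set of agents strictly between $T_{g-1}$ and $T_g$. They are all $X$- or $Y$-agents, and they raise the level from $\beta_{g-1}$ to at least $\alpha_g$. Their lengths therefore sum to more than $Kz_g-(q+\frac72)\epsilon>Kz_g-1$, and by integrality to at least $Kz_g$. The lengths of all $X$- and $Y$-agents sum to $Z$, so equality holds for every $g$. Reducing modulo $K>q$ shows that the non-empty set $S_g$ has equally many agents of both kinds. Hence each $S_g$ has exactly one of each kind, and these sets form the required pairing.

\smallskip\noindent\emph{From levels to houses.}
Let $Q$ be a common denominator of all periods, and let $M=\lceil\kappa\,w(N)\rceil$ for the agents constructed so far. By~\eqref{eq:kappa}, they receive at most $M$ houses in total in any order. Add one agent of weight $w^*=Q(M+1)$. Her period divides all other periods, so she does not affect the other agents' levels. If the pairing exists, placing her last shows that $\mu(W)\ge w^*\beta_q$. Otherwise every level in every order is at most $\beta_q-1/Q$, and $\mu(W)\le w^*\beta_q-(M+1)+M$. Thus $m=w^*\beta_q-1$ satisfies $m\ge\mu(W)$ exactly when no pairing exists. All numbers can be computed in polynomial time.
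\end{proof}

\section{Computing WEFable Allocations in Tractable Cases}\label{sec:alg}

In this section, we replace the fixed point by one linear program. This is possible when the needs of the agents in all orders can be bounded in the following way.

\begin{definition}[Staircase]
A staircase consists of a partition of $N$ into groups and, for each group $G$, non-negative integers $c^G_1\le\dots\le c^G_{|G|}$. Its size is the sum of all these integers. It is valid if $\lo^\pi_j\le c^G_t$ for every order $\pi$ in which $j$ is the $t$-th member of her group $G$.
\end{definition}

\subsection{The Staircase Algorithm}

Given offsets $u$ and an agent $j$ in group $G$, let
\[
t^-(j)=1+|\{i\in G:u_i<u_j\}|,\qquad t^+(j)=|\{i\in G:u_i\le u_j\}| .
\]

\begin{lemma}\label{lem:lp}
Given a staircase of size $m$, one can compute in polynomial time offsets $u$ and a complete allocation $\A$ supported by $u$ such that $c^G_{t^-(j)}\le|A_j|\le c^G_{t^+(j)}$ for every group $G$ and every $j\in G$.
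\end{lemma}
\begin{proof}
Maximize $\sum_{j,h}v_j(h)x_{jh}$ over fractional allocations $x$ and doubly stochastic matrices $(z_{jt})_{j\in G,\,t\le|G|}$, one for each group, subject to
\[
x_j(H)=\sum_t c^G_t z_{jt}\qquad\text{for every } G \text{ and } j\in G.
\]
This linear program is feasible and bounded. Compute an optimal solution $(x,z)$ and optimal dual multipliers $u$ for the displayed equations. By duality, $(x,z)$ maximizes
\[
\sum_{j,h}\big(v_j(h)-u_j\big)x_{jh}+\sum_G\sum_{j\in G}\sum_t u_jc^G_tz_{jt}
\]
when those equations are dropped. Hence $u$ supports $x$. By Birkhoff's theorem, the matrix of each group is a mixture of bijections $j\mapsto t(j)$, each of which maximizes $\sum_{j\in G}u_jc^G_{t(j)}$. In such a bijection, $u_i<u_j$ implies $c^G_{t(i)}\le c^G_{t(j)}$, since otherwise a swap would increase the sum. Therefore $c^G_{t^-(j)}\le c^G_{t(j)}\le c^G_{t^+(j)}$. These integer bounds pass to $x_j(H)$, and then to a rounding of $x$.
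\end{proof}

\begin{algorithm}[htp]
\caption{A WEFable Allocation That Houses Every Agent}\label{alg}
\KwIn{An instance and a valid staircase of size $M\le m$.}
Apply Lemma~\ref{lem:lp} to any $M$ houses, obtaining $u$ and $\A$\;
\For{each agent $j$, in order of non-decreasing $u_j$}{
$k_j\gets\max\big(\{1\}\cup\{\lceil w_jk_i/w_i\rceil:u_i<u_j\}\big)$\;
Keep any $k_j$ houses in $A_j$ and release the others\;
}
Give each unallocated house to an agent who values it most\;
\textbf{return} the resulting allocation\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Given a valid staircase of size at most $m$, Algorithm~\ref{alg} computes in polynomial time a complete WEFable allocation with no empty bundle. In particular, such an allocation can be computed in polynomial time for arbitrary weights whenever $m\ge\sum_j\lfloor\kappa w_j\rfloor$.
\end{theorem}
\begin{proof}
By induction along the loop, $k\le\lo^\pi$ for every order $\pi$ along which $u$ is non-decreasing. Given $j\in G$, choose such an order with $j$ first among the agents of offset $u_j$. Validity gives $k_j\le c^G_{t^-(j)}\le|A_j|$, so line~4 can be executed.

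The houses kept in line~4 form an allocation certified by $u$. Those assigned in line~5 form an allocation certified by the zero vector. Both satisfy~\eqref{eq:perm}, and by additivity so does their union.

For the last claim, put each agent $j$ in a group of her own, with the number $\lfloor\kappa w_j\rfloor$. This staircase is valid by~\eqref{eq:kappa}.
\end{proof}

\subsection{Two Weight Classes}

Consider $n_S\ge1$ small agents of weight $w_S$ and $n_L\ge1$ large agents of weight $w_L>w_S$. Unlike in the two-type model of~\cite{DCWXZ24}, agents in the same class may have different utilities. Let $\gamma=w_L/w_S$, and let $\tau$ be the least positive integer with $\tau\gamma\in\mathbb{Z}$, or $\infty$ if there is none.

\begin{theorem}
For two weight classes,
\[
\mu(W)=\sum_{t=1}^{n_S}\min\{t,\,n_L+1,\,\tau\}+\sum_{t=1}^{n_L}\big\lceil\gamma\cdot\min\{t,\,n_S,\,\tau\}\big\rceil .
\]
Whenever $m\ge\mu(W)$, a complete WEFable allocation with no empty bundle can be computed in polynomial time.
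\end{theorem}
\begin{proof}
Take the two classes as groups and the summands as the staircase. By Theorem~\ref{thm:alg}, it suffices to show that this staircase is valid and that one order attains all its bounds.

Fix $\pi$. In $\lo^\pi$, consecutive agents of the same class receive equally many houses. The first small agent, and everyone before her, receives one house. Suppose that a small agent with $s$ houses is followed by a run of large agents. Each of them receives $\lceil\gamma s\rceil$ houses. Since $s\le\lceil\gamma s\rceil/\gamma<s+1$, the next small agent receives $s$ houses if $\gamma s$ is an integer, and $s+1$ otherwise. So a small agent preceded by $r$ changes from small to large receives $\min\{r+1,\tau\}$ houses.

For the $t$-th small agent we have $r\le\min\{t-1,n_L\}$. For the last small agent before the $t$-th large agent, if there is one, we have $r\le\min\{t,n_S\}-1$. This proves validity. All these bounds are attained by the order that starts with a small agent and alternates until one class is exhausted.
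\end{proof}

\subsection{Nearly Equal Weights}

Finally, we consider weights that are distinct but close. Let $w_{\min}$ and $w_{\max}$ be the extreme weights.

\begin{theorem}
Suppose that the weights are pairwise distinct.
\begin{enumerate}[label=(\alph*)]
\item We have $\mu(W)\ge n(n+1)/2$. If $(n-1)w_{\max}\le n\,w_{\min}$, then equality holds, and for $m\ge\mu(W)$ a complete WEFable allocation with no empty bundle can be computed in polynomial time.
\item Let all agents have the same lower quota $\alpha$ and upper quota $\beta\ge1$, and suppose that $(\beta-1)w_{\max}\le\beta\,w_{\min}$. The quotas are safe if and only if $m$ is a sum of $n$ integers in $[\alpha,\beta]$ among which no positive value is repeated. In that case a complete WEFable allocation within the quotas can be computed in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\pi$ list the agents by increasing weight. In a $\pi$-sorted vector, the successor of an agent with a positive size has a strictly larger size. This gives the lower bound in~(a) and the necessity in~(b).

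Under the assumption of~(a), the sizes $1,2,\dots,n$, assigned along any order, are sorted for that order. By Lemma~\ref{lem:range}, they form a valid staircase with the single group $N$, and Theorem~\ref{thm:alg} applies.

For~(b), let $c_1\le\dots\le c_n$ be integers as in the statement. They can be found by dynamic programming in time polynomial in $n$ and $m$. Apply Lemma~\ref{lem:lp} to them with the single group $N$. The resulting allocation is within the quotas. If $u_i<u_j$, then $t^+(i)<t^-(j)$, so either $A_i$ is empty or $|A_i|<|A_j|\le\beta$. In the latter case $|A_i|/|A_j|\le(\beta-1)/\beta\le w_i/w_j$. Hence the allocation is certified.
\end{proof}

For $\alpha\ge1$, the condition in~(b) reads
\[
n\alpha+\binom n2\le m\le n\beta-\binom n2 .
\]
For $\alpha=0$ and $\beta\le n$, it reads $m\le\beta(\beta+1)/2$. So if $n$ houses must all be allocated among $n$ agents with sufficiently close distinct weights, the least safe common upper quota is about $\sqrt{2n}$.

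\section{Conclusion and Open Problems}\label{sec:open}

For additive utilities, quotas guarantee a WEFable allocation exactly when they do so for identical houses. This locates the boundary between the one-house rule, under which subsidies can fail, and unrestricted bundles, under which they cannot. The main remaining question is whether a WEFable allocation can be found in polynomial time under the promise that the quotas are safe. Theorem~\ref{thm:hard} does not exclude this, because it concerns only the verification of the promise. Its reduction uses very large numbers, so the complexity of computing $\mu(W)$ for polynomially bounded integer weights is also open. A further question is whether identical houses remain the worst case when lower and upper quotas are also imposed on groups of agents.

\end{document}
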